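# A Gap Criterion for Epi-Distance Convergence of Sums of Convex Functions under the Attouch–Brézis Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{f_v\}_{v\in W}$ and $\{g_v\}_{v\in W}$ be families of proper closed convex functions on a Banach space which converge in epi-distance to $f_w$ and $g_w$ as $v\to w$, and let $X_v:=\overline{\operatorname{span}}(\operatorname{dom}f_v-\operatorname{dom}g_v)$. We prove that $f_v+g_v$ converges to $f_w+g_w$, with a linear error bound, provided that: (1) $0\in\operatorname{sqri}(\operatorname{dom}f_w-\operatorname{dom}g_w)$; and (2) the one-sided gap from $X_v$ to $X_w$ has upper limit less than one. This extends a theorem of Eberhard and Wenczel, in which $X_w$ must be complemented. When (1) holds and $W$ is metrisable, (2) is the weakest possible condition on the domains. If it fails, the conclusion fails for convergent families which have the same domains and differ arbitrarily little from the given ones, the limit functions also being allowed to change. An application to saddle-points in Fenchel duality is included.

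## 1. Introduction

The epi-distance (or Attouch–Wets) topology compares convex functions through bounded portions of their epigraphs. It requires no reflexivity, and it yields error bounds for minimal values and approximate minimisers (see [2], [4]). To use it on an optimisation problem one must know that convergence survives the operations from which the problem is assembled. Addition is the most basic of these, and it is discontinuous: two lines in the plane may approach a common line while meeting in only one point.

Suppose, then, that $f_v\to f_w$ and $g_v\to g_w$. Conditions ensuring that $f_v+g_v\to f_w+g_w$ were given in finite dimensions by McLinden and Bergstrom [10], and in normed spaces by Beer and Lucchetti [5] under a Slater-type assumption. Azé and Penot [3] obtained convergence, with estimates, under a hypothesis which in a Banach space amounts to $0\in\operatorname{int}(\operatorname{dom}f_w-\operatorname{dom}g_w)$ (see [6, Proposition 4.10]). Later contributions to the calculus of this convergence include [8], [11], [13] and [16].

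Interiority fails as soon as both domains lie in a proper closed subspace. In duality theory it is replaced by the condition of Attouch and Brézis [1],
$$0\in\operatorname{sqri}(\operatorname{dom}f_w-\operatorname{dom}g_w).\tag{AB}$$
Eberhard and Wenczel [6, Theorem 4.9] proved that the sums converge if (AB) holds, $X_w$ has a closed complement $Y$, and $X_v\cap Y=\{0\}$ for $v$ near $w$. They also observed that, once the complement exists, the last requirement is equivalent to the convergence of $X_v$ to $X_w$ [6, Lemma 4.2 and Remark 4.6]. Their proof takes place in the dual space, uses $Y$ to extend functionals, and gives no rate. It is the strongest result known to us in which (AB) is supplemented only by a condition on the domains.

We replace both assumptions involving $Y$ by
$$\limsup_{v\to w}\ \sup\{d(u,X_w)\mid u\in X_v,\ \|u\|\le1\}<1.\tag{G}$$
The supremum never exceeds one, so (G) excludes only the extreme value. Our main result, Theorem 4.5, improves on [6] in three respects.

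* Conditions (AB) and (G) imply convergence of the sums in every Banach space, whether or not $X_w$ is complemented.
* The error in the sum is bounded linearly by the errors in the summands.
* Under (AB), for a metrisable parameter space, (G) is necessary and sufficient for the conclusion to hold for all convergent families with the given domains. It remains necessary if only small perturbations of the given families are admitted.

In the complemented case (G) is equivalent to the condition of [6], so the third statement also supplies a converse to the theorem proved there. We have not found this converse in the literature even in finite dimensions. It does not say that (G) is necessary for an individual pair of families, which is false (Example 4.8). Nor is (AB) always necessary: Corollary 4.9 treats a class of problems in which $\operatorname{cone}(\operatorname{dom}f_w-\operatorname{dom}g_w)$ need not be closed.

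The linear prototype of the theorem is the perturbation theory of closed ranges and of pairs of subspaces due to Markus [9] and Kato [7, Chapter IV]. For sufficiency we combine a gap estimate in that spirit with the open mapping and error bound arguments of Robinson [14], [15] and Ursescu [17]. Most of the work lies in the converse, where failure may occur only along a sequence of points with no convergent subsequence. In the last section we remove the separability and complementation assumptions from the saddle-point result of [6], using weak* cluster points in place of subsequential limits.

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $\Gamma(X)$ is the set of proper lower semicontinuous convex functions on $X$. Products carry the maximum norm. The closed unit ball of the space under discussion is $B$, and $B_Z:=B\cap Z$ for a subspace $Z$. The indicator function of a set $A$ is $\delta_A$. For a convex set $D$ we write $\operatorname{cone}D=\bigcup_{\lambda>0}\lambda D$. The statement $0\in\operatorname{sqri}D$ means that $\operatorname{cone}D$ is a closed subspace, and it implies $0\in D$.

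For $f\in\Gamma(X)$ and $\rho>0$, the set
$$S_\rho(f):=\{x\in X\mid \|x\|\le\rho,\ f(x)\le\rho\}$$
is bounded, closed and convex. The first two lemmas are standard forms of the open mapping principle of [15] and [17]. We prove them in the form needed later.

**Lemma 2.1.** *Let $P,Q\subseteq X$ be bounded closed convex sets, and let $C=P-Q$ lie in a subspace $Z$. If $0<\varepsilon<r$ and $rB_Z\subseteq C+\varepsilon B$, then $(r-\varepsilon)B_Z\subseteq C$.*

*Proof.* Put $\kappa=\varepsilon/r$. Since $C\subseteq Z$, each $u\in rB_Z$ can be written as $c_0+\kappa u_1$ with $c_0\in C$ and $u_1\in rB_Z$. Iteration gives $u=\sum_{k\ge0}\kappa^k(p_k-q_k)$ with $p_k\in P$ and $q_k\in Q$. The series $\sum(1-\kappa)\kappa^kp_k$ and $\sum(1-\kappa)\kappa^kq_k$ converge to points of $P$ and $Q$. Hence $(1-\kappa)u\in C$. □

**Lemma 2.2.** *Let $f,g\in\Gamma(X)$, and suppose that $Z=\operatorname{cone}(\operatorname{dom}f-\operatorname{dom}g)$ is a closed subspace. Then $rB_Z\subseteq S_\rho(f)-S_\rho(g)$ for some $\rho\ge1$ and $r\in(0,1]$.*

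*Proof.* The convex sets $C_k=S_k(f)-S_k(g)$ increase to $\operatorname{dom}f-\operatorname{dom}g$ and eventually contain $0$. Thus $Z=\bigcup_k k\,(\overline{C_k}\cap-\overline{C_k})$. By Baire's theorem, one of these symmetric convex sets is a neighbourhood of $0$ in $Z$. So $2rB_Z\subseteq\overline{C_k}\subseteq C_k+rB$ for some $k$ and some $r\in(0,1]$, and Lemma 2.1 applies. □

The next lemma merges nearby points of the two domains into a common point. The device is that of Robinson [14].

**Lemma 2.3.** *Let $f,g\in\Gamma(X)$, let $Z$ be a subspace containing $\operatorname{dom}f-\operatorname{dom}g$, and suppose that $sB_Z\subseteq S_\sigma(f)-S_\sigma(g)$, where $s,\sigma>0$. If $f(a)+g(b)\le\lambda\in\mathbb R$, there is $y\in X$ with*
$$\|y-a\|\le\frac{\|a-b\|}{s}(\sigma+\|a\|),\qquad (f+g)(y)\le\lambda+\frac{\|a-b\|}{s}(2\sigma+|\lambda|).$$

*Proof.* We may assume that $\ell:=\|a-b\|>0$. Choose $a'\in S_\sigma(f)$ and $b'\in S_\sigma(g)$ with $a'-b'=s(b-a)/\ell$. For $t=\ell/(\ell+s)$ we have
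$$y:=(1-t)a+ta'=(1-t)b+tb'.$$
Then $\|y-a\|\le t(\sigma+\|a\|)$ and $(f+g)(y)\le(1-t)\lambda+2t\sigma$. Finally, $t\le\ell/s$. □

For closed subspaces $M$ and $N$, the *one-sided gap* is
$$\gamma(M,N):=\sup_{u\in B_M}d(u,N)\in[0,1].$$
When the gap in one direction is small, the gap in the other must be close to $0$ or to $1$.

**Lemma 2.4.** *Let $\kappa=\gamma(M,N)$ and $\gamma=\gamma(N,M)$. Then $\gamma\le8\kappa$ or $\gamma\ge1-8\kappa$.*

*Proof.* Let $\gamma'>\gamma$, $\kappa'>\kappa$ and $u\in B_N$. Choose $z\in M$ with $\|u-z\|\le\gamma'$, and then $u'\in N$ with $\|z-u'\|\le\kappa'(1+\gamma')$. As $u-u'\in N$,
$$d(u,M)\le d(u-u',M)+d(u',M)\le\gamma\bigl(\gamma'+\kappa'(1+\gamma')\bigr)+\kappa'(1+\gamma').$$
It follows that $\gamma\le\gamma^2+\kappa(1+\gamma)^2$, so $\gamma(1-\gamma)\le4\kappa$. One of the two factors on the left is at least $1/2$. □

We shall also need a weak form of the familiar selection principles for basic sequences.

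**Lemma 2.5.** *Every bounded sequence in $X$ has a subsequence $(x_n)$ which either converges or satisfies*
$$\inf_n\, d\bigl(x_n,\operatorname{conv}\{x_k\mid k\ne n\}\bigr)>0.\tag{2.1}$$

*Proof.* Suppose that no subsequence converges. The set of terms is then bounded but not totally bounded, so for some $c>0$ it does not lie within distance $c$ of any finite-dimensional subspace. Extract a subsequence $(z_n)$ with $d(z_n,\operatorname{span}\{z_k\mid k<n\})\ge c$. Choose $z_n^*\in X^*$ with $\|z_n^*\|\le1/c$, $z_n^*(z_n)=1$ and $z_n^*(z_k)=0$ for $k<n$.

The numbers $z_n^*(z_k)$ with $n<k$ are bounded. By Ramsey's theorem we may assume that they all lie in one interval of length $1/2$. Put $x_n=z_{2n}$ and $x_n^*=z_{2n}^*-z_{2n+1}^*$. Then $x_n^*(x_n)=1$, while $x_n^*(x_k)\le1/2$ for $k\ne n$. The infimum in (2.1) is therefore at least $c/4$. □

## 3. The Convergence Used

Let $W$ be a topological space and fix $w\in W$.

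**Definition 3.1.** For subsets $E,E'$ of a normed space and $\rho>0$, let $d_\rho(E,E')$ be the infimum of the numbers $\varepsilon>0$ for which
$$E\cap\rho B\subseteq E'+\varepsilon B\quad\text{and}\quad E'\cap\rho B\subseteq E+\varepsilon B.$$
We write $E_v\to E_w$ if $d_\rho(E_v,E_w)\to0$ as $v\to w$, for every $\rho$. For functions we put $d_\rho(f,f')=d_\rho(\operatorname{epi}f,\operatorname{epi}f')$, and $f_v\to f_w$ means $\operatorname{epi}f_v\to\operatorname{epi}f_w$. This is *epi-distance convergence*.

Applying the definition to points of the form $(x,\rho)$ gives
$$d_\rho(f,f')<\varepsilon\quad\Longrightarrow\quad S_\rho(f)\subseteq S_{\rho+\varepsilon}(f')+\varepsilon B.\tag{3.1}$$
The remaining facts of this section are routine (compare [3], [4]).

**Lemma 3.2.** *Suppose that $f_v\to f_w$, where $f_w\in\Gamma(X)$.*

(i) *For each $R>0$ there is $m\ge0$ such that $f_v\ge-m$ on $RB$ for all $v$ in a neighbourhood of $w$.*

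(ii) *Let $v_n\to w$, let $(x_n)$ be bounded, and let $\limsup f_w(x_n)\le\alpha\in\mathbb R$. Then there are $y_n$ with $\|y_n-x_n\|\to0$ and $\limsup f_{v_n}(y_n)\le\alpha$. The same holds with $f_w$ and $f_{v_n}$ interchanged.*

*Proof.* (i) As $f_w$ has a continuous affine minorant, there is $m\ge R$ with $f_w>1-m$ on $(R+1)B$. If $d_m(f_v,f_w)<1$, then $\operatorname{epi}f_v$ contains no point $(x,-m)$ with $x\in RB$.

(ii) Apply Definition 3.1 to the eventually bounded sequence $(x_n,\max\{f_w(x_n),\alpha\})$. The other case is identical. □

**Lemma 3.3.** *Let $E_v\to E_w$ be nonempty convex subsets of a normed space. Let the nonempty sets $P_v$ converge in Hausdorff distance to a bounded set $P_w$. Then $\overline{\operatorname{conv}}(E_v\cup P_v)\to\overline{\operatorname{conv}}(E_w\cup P_w)$.*

*Proof.* We may take the $P_v$ convex. There is $c>0$ such that, for $v$ near $w$, we have $P_v\subseteq cB$ and $E_v$ contains a point $e_v\in cB$. Fix $R>0$ and $\tau\in(0,1)$, and consider
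$$z=(1-t)p+te\in RB,\qquad p\in P_v,\quad e\in E_v,\quad t\in[0,1].$$
If $t<\tau$, replace $t$ by $\tau$ and $e$ by $(t/\tau)e+(1-t/\tau)e_v$. This changes $z$ by $(\tau-t)(e_v-p)$. Thus $z$ is always within $2c\tau$ of a combination with $t\ge\tau$, and in that combination $\|e\|\le(R+3c)/\tau$.

The same is true at $w$. Approximating $p$ and $e$ separately, we find that the $d_R$-distance between the two convex hulls is at most
$$2c\tau+\operatorname{haus}(P_v,P_w)+d_{(R+3c)/\tau}(E_v,E_w).$$
Let $v\to w$ and then $\tau\to0$. The closures converge too, since $d_R(\overline E,\overline{E'})\le d_{R+1}(E,E')$. □

## 4. Epi-distance Convergence of Sums

In this section $f_v,g_v\in\Gamma(X)$ for all $v\in W$, with $f_v\to f_w$ and $g_v\to g_w$. We use the notation
$$h_v=f_v+g_v,\qquad X_v=\overline{\operatorname{span}}(\operatorname{dom}f_v-\operatorname{dom}g_v),\qquad\gamma_v=\gamma(X_v,X_w),$$
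$$C_v(\sigma)=S_\sigma(f_v)-S_\sigma(g_v),\qquad\varepsilon_v(\sigma)=d_\sigma(f_v,f_w)+d_\sigma(g_v,g_w).$$
Thus (G) reads $\limsup_{v\to w}\gamma_v<1$. Whenever (AB) is assumed, Lemma 2.2 allows us to fix $\rho\ge1$ and $r\in(0,1]$ with
$$rB_{X_w}\subseteq C_w(\rho).\tag{4.1}$$

We first show that, under (G), an inclusion of this kind persists near $w$.

**Lemma 4.1.** *Assume* (AB). *Then $\gamma(X_w,X_v)\le\varepsilon_v(\rho)/r$. If* (G) *also holds, then for all $v$ near $w$,*
$$\gamma_v\le\frac{8\varepsilon_v(\rho)}{r}\qquad\text{and}\qquad\frac r4B_{X_v}\subseteq C_v(\rho+1).\tag{4.2}$$

*Proof.* For every $\varepsilon>\varepsilon_v(\rho)$, (3.1) and (4.1) give
$$rB_{X_w}\subseteq C_v(\rho+\varepsilon)+\varepsilon B.\tag{4.3}$$
This proves the first assertion. Since $\varepsilon_v(\rho)\to0$, condition (G) rules out the second alternative of Lemma 2.4 for $v$ near $w$. Hence $\gamma_v\le8\varepsilon_v(\rho)/r$ there.

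Suppose in addition that $\varepsilon_v(\rho)<r/32$, so that $\gamma_v<1/4$. Each point of $\frac r2B_{X_v}$ is then within $r/8$ of a point of $rB_{X_w}$. By (4.3) with $\varepsilon=r/32$,
$$\frac r2B_{X_v}\subseteq C_v(\rho+1)+\frac r4B.$$
Lemma 2.1, with $Z=X_v$, completes the proof. □

**Lemma 4.2.** *Assume* (AB) *and* (G). *Let $R>0$, and let $m\ge0$ be such that $f_v,g_v\ge-m$ on $RB$ for $v$ near $w$, as provided by Lemma 3.2. Then for all $v$ near $w$,*
$$d_R(h_v,h_w)\le\Bigl(1+\frac{4(R+2\rho+3)}{r}\Bigr)\bigl(d_{R+m}(f_v,f_w)+d_{R+m}(g_v,g_w)\bigr).\tag{4.4}$$

*Proof.* Take $v$ so near $w$ that the lower bounds and (4.2) hold and $\varepsilon_v(R+m)<1$. Let $\varepsilon_v(R+m)<\varepsilon\le1$, and let $(p,q)$ be either $(v,w)$ or $(w,v)$.

Given $(x,\lambda)\in\operatorname{epi}h_p\cap RB$, put $\alpha=f_p(x)$ and $\beta=\lambda-\alpha\ge g_p(x)$. Both numbers lie in $[-m,R+m]$. Approximating $(x,\alpha)$ in $\operatorname{epi}f_q$ and $(x,\beta)$ in $\operatorname{epi}g_q$, we obtain $a$ and $b$ with
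$$\|a-x\|+\|b-x\|\le\varepsilon,\qquad f_q(a)+g_q(b)\le\lambda+\varepsilon.$$
By (4.1) or (4.2), Lemma 2.3 applies to $f_q,g_q$ with $s=r/4$ and $\sigma=\rho+1$. It gives $y$ with
$$\|y-x\|\le\varepsilon+\frac{4\varepsilon}{r}(R+\rho+2),\qquad h_q(y)\le\lambda+\varepsilon+\frac{4\varepsilon}{r}(R+2\rho+3).$$
Now let $\varepsilon$ decrease to $\varepsilon_v(R+m)$. □

We turn to the converse. When (G) fails we shall find points $a_n$ and $b_n$ of the two domains which are close in norm, but are kept apart by functionals that stay bounded above on the sets $C_{v_n}(\sigma)$. We then modify the functions so that the first favours $a_n$ and the second favours $b_n$. Along a sequence $v_n$ we abbreviate $f_{v_n}$ to $f_n$, and similarly for the other symbols.

**Lemma 4.3.** *Let $W$ be metrisable. Suppose that* (AB) *holds, that* (G) *fails, and that $h_v\to h_w$. Let $\eta>0$. Then there exist distinct parameters $v_n\ne w$ tending to $w$, real numbers $\alpha,\beta$, bounded sequences $x_n\in\operatorname{dom}h_w$ and $a_n,b_n\in X$, and functionals $\varphi_n\in X^*$, such that:*

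(a) *$\|a_n-x_n\|\to0$, $\|b_n-x_n\|\to0$, $f_w(x_n)\to\alpha$ and $g_w(x_n)\to\beta$;*

(b) *$f_n(a_n)\le\alpha+\eta$ and $g_n(b_n)\le\beta+\eta$;*

(c) *$\liminf f_n(y_n)\ge\alpha$ and $\liminf g_n(y_n)\ge\beta$ whenever $\|y_n-x_n\|\to0$;*

(d) *$\varphi_n(b_n-a_n)=1$, and $\sup_n\sup_{C_n(\sigma)}\varphi_n<+\infty$ for every $\sigma\ge1$;*

(e) *the sequence $(x_n)$ is constant or satisfies* (2.1).

*Proof.* Choose distinct $v_n\to w$ with $\gamma_n\ge1/2$. We pass to subsequences and discard initial terms without changing notation.

*Step 1: the functionals.* The function $h_w$ is proper and $h_n\to h_w$. By both parts of Lemma 3.2, there are $\sigma_0\ge1$ and points $\bar z_n\in S_{\sigma_0}(f_n)\cap S_{\sigma_0}(g_n)$. Put $A_n=C_n(\sigma_0+1)$, a convex set containing $0$.

For $\sigma\ge1$, the map $x\mapsto\bar z_n+(x-\bar z_n)/\sigma$ sends $S_\sigma(f_n)$ into $S_{\sigma_0+1}(f_n)$, and likewise for $g_n$. Therefore
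$$C_n(\sigma)\subseteq\sigma A_n,\tag{4.5}$$
and in particular $X_n=\overline{\operatorname{span}}A_n$. By (3.1), there are $\kappa_n\to0$ such that $d(u,X_w)\le\kappa_n$ for all $u\in\overline{A_n}$.

Fix $t>0$. We claim that for every large $n$ there is $u\in A_n$ with $\|u\|<t$ and $-2u\notin\overline{A_n}$. If this is false for a given $n$, then by approximation
$$u\in\overline{A_n},\ \|u\|<t\quad\Longrightarrow\quad-2u\in\overline{A_n}.$$
The convex cone generated by $\overline{A_n}$ is then symmetric, so it is a dense subspace of $X_n$. For $0\ne u\in\overline{A_n}$, the first of the vectors $u,-2u,4u,\dots$ to have norm at least $t$ belongs to $\overline{A_n}$. Hence $d(u,X_w)\le(\kappa_n/t)\|u\|$. By homogeneity and density, $\gamma_n\le\kappa_n/t$, which is impossible for large $n$.

The claim yields $a_n'\in S_{\sigma_0+1}(f_n)$ and $b_n'\in S_{\sigma_0+1}(g_n)$ with $\|a_n'-b_n'\|\to0$ and $2(b_n'-a_n')\notin\overline{A_n}$. By separation, there are $\psi_n\in X^*$ with
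$$\psi_n\le1\ \text{ on }A_n,\qquad\psi_n(b_n'-a_n')>\tfrac12.\tag{4.6}$$

*Step 2: the levels $\alpha$ and $\beta$.* Call a sequence $(y_n)$ *close* if $\|y_n-a_n'\|\to0$. The numbers
$$\alpha_{n,j}=\inf\{f_n(y)\mid\|y-a_n'\|\le1/j\}$$
are uniformly bounded, by Lemma 3.2(i), and are nondecreasing in $j$. Pass to a subsequence along which $\lim_n\alpha_{n,j}$ exists for every $j$, and put $\alpha=\sup_j\lim_n\alpha_{n,j}$.

Every close sequence satisfies $\liminf f_n(y_n)\ge\alpha$, and the same is true along subsequences. A diagonal choice gives a close sequence with $f_n(y_n)\to\alpha$. By Lemma 3.2(ii), these statements remain true with $f_w$ in place of $f_n$. Define $\beta$ in the same way from $g_n$ and $b_n'$.

Take close sequences along which $f_w$ tends to $\alpha$ and $g_w$ tends to $\beta$, respectively. By (4.1), Lemma 2.3 merges them into a close sequence $(x_n)$ with $\limsup h_w(x_n)\le\alpha+\beta$. The lower bounds force
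$$f_w(x_n)\to\alpha,\qquad g_w(x_n)\to\beta.$$
Since $h_n\to h_w$, Lemma 3.2(ii) gives a close sequence $(z_n)$ with $\limsup h_n(z_n)\le\alpha+\beta$. Again $f_n(z_n)\to\alpha$ and $g_n(z_n)\to\beta$.

*Step 3: the points $a_n$ and $b_n$.* Choose $\theta\in(0,1)$ with $\theta(\sigma_0+1+|\alpha|+|\beta|)<\eta$, and set
$$a_n=(1-\theta)z_n+\theta a_n',\qquad b_n=(1-\theta)z_n+\theta b_n',\qquad\varphi_n=\frac{\psi_n}{\psi_n(b_n-a_n)}.$$
Properties (a) and (c) hold, and (b) follows from convexity for large $n$. The denominator exceeds $\theta/2$, so (4.5) and (4.6) give $\varphi_n\le2\sigma/\theta$ on $C_n(\sigma)$. This is (d).

Finally, apply Lemma 2.5 to $(x_n)$. If the resulting subsequence converges to $\bar x$, then the constant sequence $\bar x$ is close. Thus $f_w(\bar x)\ge\alpha$ and $g_w(\bar x)\ge\beta$, with equality by lower semicontinuity. In that case replace every $x_n$ by $\bar x$. □

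**Lemma 4.4.** *With the data of Lemma 4.3, there is a family $\tilde f_v\in\Gamma(X)$ such that $\tilde f_v\to\tilde f_w$, $\tilde f_w(x_n)\le f_w(x_n)$ for all $n$, and*
$$f_v-\eta\le\tilde f_v\le f_v+\eta(1+\|\cdot\|)\qquad(v\in W),\tag{4.7}$$
*and which has the following property. If, along some subsequence, $\|y_n-x_n\|\to0$ and $\limsup\tilde f_n(y_n)\le\alpha$, then along that subsequence*
$$\tilde f_n(y_n)\to\alpha\qquad\text{and}\qquad\limsup\varphi_n(y_n-a_n)\le0.\tag{4.8}$$

*Proof.* Put $F_v=f_v+\eta(1+\|\cdot\|)$. The map $(x,\lambda)\mapsto(x,\lambda+\eta(1+\|x\|))$ and its inverse are Lipschitz, so $F_v\to F_w$.

Let $\Sigma=\{x_k\mid k\in\mathbb N\}$. Choose $R$ with $(x,f_w(x))\in RB$ for all $x\in\Sigma$, and put $\xi_v=2d_R(f_v,f_w)$. If $\xi_v>\eta$, which does not happen near $w$, let $\tilde f_v=f_v$. Otherwise choose, for each $x\in\Sigma$, a point $x^v$ with
$$\|x^v-x\|\le\xi_v,\qquad f_v(x^v)\le f_w(x)+\xi_v.$$
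When $\xi_v=0$, the closedness of $\operatorname{epi}f_v$ permits $x^v=x$. Let
$$P_v=\{(x^v,f_w(x))\mid x\in\Sigma\},$$
with one alteration: for $v=v_n$, the point belonging to $x=x_n$ is replaced by $p_n:=(a_n,\alpha)$. Write $P_n'$ for the set of points belonging to $x\in\Sigma\setminus\{x_n\}$. By (a), $P_v\to P_w$ in Hausdorff distance as $v\to w$.

Define $\tilde f_v$ by
$$\operatorname{epi}\tilde f_v=\overline{\operatorname{conv}}(\operatorname{epi}F_v\cup P_v).$$
This closed convex set contains an upward vertical half-line, so it is an epigraph. It is contained in $\operatorname{epi}(f_v-\eta)$, by (b) and the choice of $x^v$. Hence $\tilde f_v\in\Gamma(X)$ and (4.7) holds. Also $\tilde f_w(x_n)\le f_w(x_n)$ by construction, and $\tilde f_v\to\tilde f_w$ by Lemma 3.3.

Now let $(y_n)$ be as in the statement, with $n$ large. Choose $(\hat y_n,\lambda_n)\in\operatorname{conv}(\operatorname{epi}F_n\cup P_n)$ within $1/(n(1+\|\varphi_n\|))$ of $(y_n,\tilde f_n(y_n))$. It suffices to prove that $\lambda_n\to\alpha$ and $\limsup\varphi_n(\hat y_n-a_n)\le0$. Write
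$$(\hat y_n,\lambda_n)=(1-s_n)p_n+s_n(u_n,\mu_n),$$
where $s_n\in[0,1]$ and $(u_n,\mu_n)\in\operatorname{conv}(\operatorname{epi}F_n\cup P_n')$.

We claim that $s_n\to0$. If not, pass to a subsequence on which $s_n$ is bounded away from zero. Then $\|u_n-x_n\|\to0$ and $\limsup\mu_n\le\alpha$. Decompose
$$(u_n,\mu_n)=(1-t_n)(c_n,\nu_n)+t_n(e_n,\zeta_n),$$
where $t_n\in[0,1]$, $(c_n,\nu_n)\in\operatorname{conv}P_n'$ and $(e_n,\zeta_n)\in\operatorname{epi}F_n$. If $P_n'$ is empty, the first term is absent and $t_n=1$. Since $P_n'\subseteq\operatorname{epi}(f_n-\xi_n)$, convexity of $f_n$ gives
$$\mu_n\ge f_n(u_n)-\xi_n+\eta\,t_n(1+\|e_n\|).$$
By (c), $\liminf f_n(u_n)\ge\alpha$. Consequently $t_n\to0$ and $t_ne_n\to0$. In particular $P_n'$ is nonempty, so $(x_n)$ is not constant. As $(c_n)$ is bounded, we also obtain $\|c_n-x_n\|\to0$. But $c_n$ lies within $\xi_n$ of $\operatorname{conv}\{x_k\mid k\ne n\}$. This contradicts (e) and proves the claim.

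It follows that
$$\tau_n:=\max\{s_n,\ \|\hat y_n-a_n\|,\ \lambda_n-\alpha,\ 1/n\}\to0.$$
Because $s_n\le\tau_n$, the point
$$(y_n',\lambda_n'):=p_n+\tau_n^{-1}\bigl((\hat y_n,\lambda_n)-p_n\bigr)$$
lies on the segment from $p_n$ to $(u_n,\mu_n)$, and hence in $\operatorname{epi}\tilde f_n$. Therefore
$$\|y_n'-a_n\|\le1,\qquad f_n(y_n')-\eta\le\lambda_n'\le\alpha+1.$$
By Lemma 3.2(i), $(\lambda_n')$ is bounded, so $\lambda_n-\alpha=\tau_n(\lambda_n'-\alpha)\to0$. Moreover, by (b), $y_n'-b_n\in C_n(\sigma)$ for a fixed $\sigma$. Thus (d) shows that
$$\varphi_n(\hat y_n-a_n)=\tau_n\bigl(\varphi_n(y_n'-b_n)+1\bigr)$$
has upper limit at most zero. □

The main result now follows.

**Theorem 4.5.** *Let $X$ be a Banach space and $W$ a topological space. Let $\{f_v\}_{v\in W}$ and $\{g_v\}_{v\in W}$ be families in $\Gamma(X)$ which converge in epi-distance to $f_w$ and $g_w$ as $v\to w$. Assume that $0\in\operatorname{sqri}(\operatorname{dom}f_w-\operatorname{dom}g_w)$, and consider the following statements.*

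(i) *$\limsup_{v\to w}\gamma(X_v,X_w)<1$.*

(ii) *$\gamma(X_v,X_w)\to0$ and $\gamma(X_w,X_v)\to0$.*

(iii) *$\tilde f_v+\tilde g_v\to\tilde f_w+\tilde g_w$ for all families $\tilde f_v\to\tilde f_w$ and $\tilde g_v\to\tilde g_w$ in $\Gamma(X)$ such that $\operatorname{dom}\tilde f_v=\operatorname{dom}f_v$ and $\operatorname{dom}\tilde g_v=\operatorname{dom}g_v$ for every $v\in W$.*

(iv) *For some $\eta>0$, the conclusion of* (iii) *holds for those families which also satisfy, on the respective domains and for every $v\in W$,*
$$|\tilde f_v-f_v|\le\eta(1+\|\cdot\|),\qquad|\tilde g_v-g_v|\le\eta(1+\|\cdot\|).$$

*Then* (i) ⇔ (ii) ⇒ (iii) ⇒ (iv). *Under* (i), *$f_v+g_v\to f_w+g_w$ with the estimate* (4.4). *If $W$ is metrisable, all four statements are equivalent.*

*Proof.* The equivalence of (i) and (ii) follows from Lemma 4.1, and the estimate is Lemma 4.2. Conditions (AB) and (G) depend only on the domains, so Lemma 4.2 applies to every pair of families in (iii). Thus (i) implies (iii), which clearly implies (iv).

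Let $W$ be metrisable, assume (iv), and suppose that (i) fails. Applied to the original families, (iv) gives $h_v\to h_w$. Hence Lemma 4.3 is available, with the $\eta$ of (iv). Let $\tilde f_v$ be given by Lemma 4.4. Properties (a)–(e) are unchanged when $(f,a_n,\alpha)$ is interchanged with $(g,b_n,\beta)$ and $\varphi_n$ is replaced by $-\varphi_n$. So Lemma 4.4 also provides a corresponding family $\tilde g_v$.

By (4.7) and (iv), $\tilde f_v+\tilde g_v\to\tilde f_w+\tilde g_w$. Since $\limsup(\tilde f_w+\tilde g_w)(x_n)\le\alpha+\beta$, Lemma 3.2(ii) gives points $y_n$ with
$$\|y_n-x_n\|\to0,\qquad\limsup\bigl(\tilde f_n(y_n)+\tilde g_n(y_n)\bigr)\le\alpha+\beta.$$
The first assertion of (4.8), applied to subsequences, shows that $\liminf\tilde f_n(y_n)\ge\alpha$ and $\liminf\tilde g_n(y_n)\ge\beta$. Hence $\tilde f_n(y_n)\to\alpha$ and $\tilde g_n(y_n)\to\beta$. By the second assertion of (4.8), both terms on the right of
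$$1=\varphi_n(b_n-y_n)+\varphi_n(y_n-a_n)$$
have upper limit at most zero. This contradiction proves (i). □

The next proposition shows that Theorem 4.5 contains [6, Theorem 4.9]. It is essentially [6, Lemmas 4.2 and 4.7] expressed in terms of (G), and we give a direct proof.

**Proposition 4.6.** *Assume* (AB), *and let $X_w$ have a closed complement $Y$. Then* (G) *holds if and only if $X_v\cap Y=\{0\}$ for all $v$ near $w$. In particular, if $X_w$ has finite dimension (respectively, finite codimension), then* (G) *holds if and only if $X_v$ has the same dimension (respectively, codimension) for all $v$ near $w$.*

*Proof.* Let $\Pi$ be the projection onto $X_w$ along $Y$, and put $L=1+\|\Pi\|$ and $\kappa=1/(4L)$. By Lemma 4.1, $\gamma(X_w,X_v)<\kappa$ for $v$ near $w$. Given $z_0\in X_w$, choose successively $u_k\in X_v$ with $\|u_k-z_k\|\le\kappa\|z_k\|$, and put $z_{k+1}=\Pi(z_k-u_k)$. Then $\|z_{k+1}\|\le\|z_k\|/4$, and $u=\sum u_k\in X_v$ satisfies
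$$\Pi u=z_0,\qquad d(u,X_w)\le2\kappa\|z_0\|.$$
Thus $\Pi(X_v)=X_w$, that is, $X_v+Y=X$.

If $X_v\cap Y=\{0\}$, every $u\in X_v$ arises in this way from $z_0=\Pi u$, so $\gamma_v\le1/2$. Conversely, a unit vector of $X_v\cap Y$ has distance at least $1/L$ from $X_w$. Under (G) we have $\gamma_v\to0$, so no such vector exists for $v$ near $w$.

The last assertion follows from $X_v/(X_v\cap Y)\cong X_w$ and $X/X_v\cong Y/(X_v\cap Y)$. □

Without a complement, the spaces $X_v$ need not even be isomorphic to $X_w$. The subspaces in the following example come from a construction usually attributed to Douady (see [12]).

**Example 4.7.** Let $q:\ell^1\to\ell^2$ be a bounded linear surjection. Take $X=\ell^1\times\ell^2$, $W=[0,1]$, $w=0$, and
$$Z_v=\{(y,z)\in X\mid qy=vz\}.$$
There is $c>0$ such that every $z\in\ell^2$ has a preimage $y'$ with $\|y'\|\le c\|z\|$. Since $(y,z)\in Z_v$ if and only if $(y-vy',z)\in Z_0$, both gaps between $Z_v$ and $Z_0$ are at most $cv$. Hence (AB) and (G) hold for all convergent families with domains in $Z_v$ and $\operatorname{cone}(\operatorname{dom}f_0-\operatorname{dom}g_0)=Z_0$. One instance is $f_v=\delta_{Z_v}$ and $g_v=\delta_{B\cap Z_v}$.

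The subspace $Z_0=\ker q\times\ell^2$ is not complemented in $X$, since otherwise $\ker q$ would be complemented in $\ell^1$ and $\ell^2$ would embed in $\ell^1$. So neither [6, Theorem 4.9] nor the interiority condition applies. For $v>0$, the space $Z_v$ is isomorphic to $\ell^1$, and therefore not to $Z_0$.

In statements (iii) and (iv) of the theorem, it is essential that the limit functions may change.

**Example 4.8.** In $\mathbb R^3$ let
$$T_n=\operatorname{conv}\{(\pm1,0,1/n),\ (0,\pm1,-1/n)\},$$
and let $T$ be the limiting square. Suppose that $f_n,g_n\in\Gamma(\mathbb R^3)$ have domain $T_n$ and converge to $\delta_T$. Then (AB) holds and $\gamma_n=1$.

Each vertex of $T$ is a limit of points of $T_n$ at which $f_n$ tends to zero. The barycentric coordinates of these points tend to those of the corresponding vertex of $T_n$. For fixed $t\in(0,1)$, the convex hull of the four points therefore contains $tT_n$ for large $n$. Hence $\limsup_n\sup_{tT_n}f_n\le0$, while $\liminf_n\inf f_n\ge0$. The same holds for $g_n$. Thus $f_n+g_n\to\delta_T$ for every such choice, although (G) fails.

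Condition (AB) cannot simply be deleted from the theorem. Suppose that $D=\operatorname{dom}f-\operatorname{dom}g$ contains $0$ but $0\notin\operatorname{sqri}D$. Then there are $u_n\in(\overline{\operatorname{span}}D)\setminus D$ with $u_n\to0$. The functions $f_n=f(\cdot+u_n)$ and $g_n=g$ satisfy $\gamma_n=0$, yet $f_n+g_n\equiv+\infty$. With more information about the individual domains, however, the theorem gives results beyond (AB).

**Corollary 4.9.** *Let $f_v\to f_w$ and $g_v\to g_w$ in $\Gamma(X)$. Let $L_v\supseteq\operatorname{dom}f_v$ and $M_v\supseteq\operatorname{dom}g_v$ be closed subspaces, and put $N_v=L_v\cap M_v$. Suppose that $L_v$, $M_v$ and $N_v$ converge to $L_w$, $M_w$ and $N_w$ in both one-sided gaps, and that*
$$\operatorname{cone}(\operatorname{dom}f_w-\operatorname{dom}g_w)=L_w+M_w,$$
*where this subspace need not be closed. Then $f_v+g_v\to f_w+g_w$.*

*Proof.* Write $u\in L_w+M_w$ as $\lambda(a-b)$, with $\lambda>0$, $a\in\operatorname{dom}f_w$ and $b\in\operatorname{dom}g_w$. If $u\in L_w$ then $b\in N_w$, and if $u\in M_w$ then $a\in N_w$. Consequently
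$$\operatorname{cone}(\operatorname{dom}f_w-N_w)=L_w,\qquad\operatorname{cone}(\operatorname{dom}g_w-N_w)=M_w,$$
$$\operatorname{cone}\bigl((\operatorname{dom}f_w\cap N_w)-(\operatorname{dom}g_w\cap N_w)\bigr)=N_w.$$
The corresponding closed spans at $v$ lie in $L_v$, $M_v$ and $N_v$, so (AB) and (G) hold in all three cases. Also $\delta_{N_v}\to\delta_{N_w}$.

Two applications of Theorem 4.5 give $f_v+\delta_{N_v}\to f_w+\delta_{N_w}$ and $g_v+\delta_{N_v}\to g_w+\delta_{N_w}$. These functions are proper for $v$ near $w$, and their sum is $f_v+g_v$. A third application finishes the proof. □

## 5. Saddle-point Convergence in Fenchel Duality

The Fenchel dual of minimising $h_v=f_v+g_v$ is the problem of maximising $-f_v^*(-y^*)-g_v^*(y^*)$ over $y^*\in X^*$, where the star on a function denotes its conjugate. The saddle-points of the associated Lagrangian are the pairs $(x,y^*)$ at which the primal and dual objectives agree. Equivalently,
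$$h_v(x)\le f_v(a)+g_v(b)+\langle y^*,a-b\rangle\qquad(a\in\operatorname{dom}f_v,\ b\in\operatorname{dom}g_v).\tag{5.1}$$
The saddle-value is then $h_v(x)$. Notice that (5.1) involves only the restriction of $y^*$ to $X_v$.

In [6, Corollary 5.8], convergent saddle-points are obtained when $X$ is separable, $X_w$ is complemented, and the saddle-values are bounded below. We follow the idea used there of altering the multipliers off $X_v$, but need none of these three assumptions.

**Corollary 5.1.** *Let $f_v\to f_w$ and $g_v\to g_w$ in $\Gamma(X)$, and assume* (AB) *and* (G). *Let $v_n\to w$, let $(x_n,y_n^*)$ be a saddle-point for the parameter $v_n$, and suppose that $x_n\to\bar x$ in norm. Then the saddle-values converge to $h_w(\bar x)\in\mathbb R$. There are saddle-points $(x_n,z_n^*)$ with $z_n^*=y_n^*$ on $X_n$ and*
$$\|z_n^*\|\le\frac4r\bigl(2\rho+2-h_n(x_n)\bigr)\quad\text{for large }n.$$
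*The sequence $(z_n^*)$ has a weak\* cluster point, and $(\bar x,z^*)$ is a saddle-point of the limit problem for every such cluster point $z^*$.*

*Proof.* Taking $a=b$ in (5.1) shows that $x_n$ minimises $h_n$. By Theorem 4.5, Lemma 3.2(ii) and lower semicontinuity,
$$\limsup h_n(x_n)\le\inf h_w\le h_w(\bar x)\le\liminf h_n(x_n).$$
As $h_w$ is proper, the values converge to the finite number $h_w(\bar x)$.

For large $n$, (4.2) and (5.1) give
$$\frac r4\,\bigl\|y_n^*|_{X_n}\bigr\|\le2(\rho+1)-h_n(x_n).$$
Let $z_n^*$ be a norm-preserving extension of $y_n^*|_{X_n}$ to $X$. Then $(x_n,z_n^*)$ satisfies (5.1), and the bounded sequence $(z_n^*)$ has a weak* cluster point by Alaoglu's theorem.

Let $z^*$ be any such point, and fix $a\in\operatorname{dom}f_w$ and $b\in\operatorname{dom}g_w$. By Lemma 3.2(ii), there are $a_n\to a$ and $b_n\to b$ with $\limsup f_n(a_n)\le f_w(a)$ and $\limsup g_n(b_n)\le g_w(b)$. Insert these in (5.1) and pass to a subnet along which $z_n^*\to z^*$ weak*. Since $(z_n^*)$ is bounded, we obtain
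$$h_w(\bar x)\le f_w(a)+g_w(b)+\langle z^*,a-b\rangle,$$
which is (5.1) for the limit problem. □
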